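# The resolution needed for cluster representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *cluster representation* of a hierarchical clustering of $n$ objects places the objects so that pairs which are joined earlier are closer than pairs which are joined later. Heitzig constructed one in the integers between $0$ and $(1+\sqrt2)^n/4$. It is determined here how far this size can be reduced, and how much further dimensions help. On the line, the worst case is exactly $2^{n-1}-1$. In Euclidean $m$-space, the worst case needs a grid of side length $m^{(1/2+o(1))n/m}$ when both $m$ and $n/m$ tend to infinity. For fixed $m$, a linear recursion gives the necessary number of bits per coordinate for each individual cluster tree, up to a factor depending only on $m$. For fixed $m$ and almost all cluster trees, this number is of order $n^{1/(m+1)}$.

## 1 Introduction

A picture of clustered data is most convincing when every reasonable clustering method, applied to the picture, returns the original clusters in their original order. Heitzig [Hei02] called such a picture a *cluster representation*. He proved that one always exists, even on a line, whereas preserving the complete order among the distances of $n$ points usually takes a dimension linear in $n$ [BL05]. However, his construction may use exponentially large coordinates. One may therefore hope to obtain a picture of moderate size by passing to the plane or to a space of higher dimension.

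Several neighbouring questions have been studied. If all pairs joined in the same step must have *equal* distance, then exactly $n-1$ Euclidean dimensions are needed [Hol72, Lem85]. Embeddings of hierarchies with small distortion [BCIS06] or small ordinal relaxation [ABD+08] may interchange steps of similar height. The embeddings of [SHA11] are designed to reproduce the tree under one method, single linkage. Lower bounds on precision are known for drawings of minimum spanning trees [ABC+14] and for hyperbolic embeddings of trees [SDGR18]. For cluster representations, I know of no earlier lower bound and of no improvement of Heitzig's upper bound.

This paper gives lower bounds together with constructions that match them. In a fixed dimension, the order of magnitude of the number of bits is found for every single tree. For a typical tree it is $n^{1/2}$ on the line, $n^{1/3}$ in the Euclidean plane, and $n^{1/4}$ in 3-space. For the worst tree in high dimensions, the leading constant is found as well. In particular, a grid of polynomial side length suffices for all trees only if the dimension is at least a constant multiple of $n$. Table 1 collects the results.

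Table 1: Size of optimal cluster representations. Here $N$ is the side length of the grid, $S$ is the ratio of the largest to the smallest distance, and $Z_m$ is defined in Section 4.

| cluster tree | space | result |
|---|---|---|
| worst | $\mathbb E_1$ | $N=2^{n-1}-1$ |
| any | $\mathbb E_m$ | $Z_m^{1/((m+1)(m+2))}\leqslant S\leqslant Z_m^4$ |
| almost all | $\mathbb E_m$, $m$ fixed | $\ln S$ and $\ln N$ are $\Theta(n^{1/(m+1)})$ |
| almost all | Manhattan plane | $\ln S=n^{1/4+o(1)}$ |
| worst | $\mathbb E_m$, with $m\to\infty$ and $n/m\to\infty$ | $S$ and $N$ are $m^{(1/2+o(1))n/m}$ |
| worst | $\mathbb E_m$, with $n/m\to\alpha>1$, $\alpha\notin\mathbb Z$ | $S=n^{\lfloor\alpha\rfloor/2+o(1)}$ |
| single linkage tree of almost every distance order | $\mathbb E_m$, $m\leqslant n/100$ | $\ln S=\Theta(n\ln(2m)/m)$ |

## 2 Spread and grid size

Let $X=\{0,\dots,n-1\}$ with $n\geqslant2$, and let $\mathbb E_m$ be Euclidean $m$-space, $m\geqslant1$. A *cluster tree* $\mathcal T$ is a chain of partitions $\mathcal P_1,\dots,\mathcal P_n$ of $X$. The partition $\mathcal P_1$ consists of singletons, and *step* $j$ produces $\mathcal P_{j+1}$ by replacing two clusters $A_j,B_j\in\mathcal P_j$ with $C_j:=A_j\cup B_j$. For $x\neq y$, let $h(x,y)$ be the step in which $x$ and $y$ first get into a common cluster. The *comb* is the tree with $h(x,y)=\max\{x,y\}$.

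A *cluster representation* of $\mathcal T$ is an injective map $f$ from $X$ into a normed space such that
$$h(x,y)<h(z,w)\ \Longrightarrow\ |fx-fy|<|fz-fw|.\tag{1}$$
This agrees with the definition in [Hei02, Section 7]. There the tree has to be reproduced by every method obeying the following rule: two clusters are joined next whenever all distances between them are smaller than all distances between any other two clusters. Under (1), the rule forces each step of $\mathcal T$. If (1) fails, some step $j\leqslant n-2$ is not forced, and a method obeying the rule can join a different pair there.

Given $f$, let $\ell_j$ and $u_j$ be the smallest and the largest distance between $f[A_j]$ and $f[B_j]$, and put $u_0:=0$. Then $f$ is a cluster representation if and only if
$$0<\ell_1=u_1<\ell_2\leqslant u_2<\dots<\ell_{n-1}\leqslant u_{n-1}.$$
In that case $u_j$ is the diameter of $f[C_j]$, and $u_{n-1}/u_1$ is called the *spread* of $f$.

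Let $S_m(\mathcal T)$ be the infimum of the spreads of the cluster representations in $\mathbb E_m$. Let $N_m(\mathcal T)$ be the least $N$ for which there is one in $\{0,\dots,N\}^m\subseteq\mathbb E_m$. The maxima over all cluster trees on $X$ are denoted by $S_m(n)$ and $N_m(n)$.

**Lemma 1** *Always $S_m(\mathcal T)\leqslant\sqrt m\,N_m(\mathcal T)$. If a cluster representation in $\mathbb E_m$ has $\ell_j-u_{j-1}\geqslant g>0$ for all $j$, then $N_m(\mathcal T)\leqslant4\sqrt m\,u_{n-1}/g$.*

*Proof.* Distinct grid points have a distance between $1$ and $\sqrt m\,N$. For the second claim, translate the image into $[0,u_{n-1}]^m$, multiply by $3\sqrt m/g$, and round all coordinates. Rounding changes each distance by at most $\sqrt m$, so the gaps stay positive. □

On the line, the construction of [Hei02, Proposition 10] turns out to be optimal for every tree. Only the estimate of its size can be improved.

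**Proposition 2** $N_1(n)=2^{n-1}-1$.

*Proof.* Since $\ell_j$ exceeds the diameters of $f[A_j]$ and $f[B_j]$, these sets have disjoint convex hulls. For integer-valued $f$, it follows that
$$u_j\geqslant\operatorname{diam}f[A_j]+(u_{j-1}+1)+\operatorname{diam}f[B_j].$$
For the comb, this gives $u_j\geqslant2u_{j-1}+1$, hence $u_{n-1}\geqslant2^{n-1}-1$.

For any tree, Heitzig's construction attains equality in each step by placing the two clusters side by side at distance $u_{j-1}+1$. Let $W_j$ be the sum of the diameters of the clusters of $\mathcal P_{j+1}$ in this construction. Then $W_0=0$ and $W_j=W_{j-1}+u_{j-1}+1\leqslant2W_{j-1}+1$. Thus $u_{n-1}=W_{n-1}\leqslant2^{n-1}-1$. □

## 3 Ultrametrics and affine dependencies

Both the constructions and the lower bounds in $\mathbb E_m$ start from the classical fact that a finite ultrametric space is isometric to the vertex set of a non-degenerate Euclidean simplex [Hol72, Lem85]. We need the embedding in explicit form, and a quantitative version of the non-degeneracy.

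**Lemma 3** *Let $0<r_1<\dots<r_{n-1}$. There is a map $\Phi:X\to\mathbb E_{n-1}$ with $|\Phi x-\Phi y|=r_{h(x,y)}$ for all $x\neq y$ such that, for each $j$,*

(i) *the $j$-th coordinate is constant on $A_j$, constant on $B_j$, and zero outside $C_j$;*

(ii) *the vector of the first $j$ coordinates has norm at most $r_j/\sqrt2$, and this norm is constant on each cluster of $\mathcal P_{j+1}$.*

*Proof.* Suppose that the first $j-1$ coordinates are defined. Let $\alpha,\beta<r_j/\sqrt2$ be their norms on $A_j$ and $B_j$, and put $L:=(r_j^2-\alpha^2-\beta^2)^{1/2}$. Since $\alpha^2\leqslant\beta^2+L^2$ and $\beta^2\leqslant\alpha^2+L^2$, some $\xi\in[0,L]$ satisfies
$$\alpha^2+\xi^2=\beta^2+(L-\xi)^2.$$
Let the $j$-th coordinate be $\xi$ on $A_j$, $\xi-L$ on $B_j$, and zero elsewhere. The two sides of the equation add up to at most $r_j^2$, which gives (ii).

For $x\in A_j$ and $y\in B_j$, the first $j-1$ coordinates of $\Phi x$ and $\Phi y$ have disjoint supports, and the coordinates after the $j$-th agree. Hence $|\Phi x-\Phi y|^2=\alpha^2+\beta^2+L^2=r_j^2$. □

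Now let $f$ be a cluster representation in $\mathbb E_m$. Its deviation from an ultrametric is measured by the numbers $D_{xx}:=0$ and
$$D_{xy}:=u_j^2-|fx-fy|^2\in[0,\,u_j^2-\ell_j^2],\qquad j=h(x,y).$$
Let $Y\subseteq X$ have at least two elements. An *affine dependency* on $Y$ is a vector $a\in\mathbb R^Y$ with $\sum a_x=0$ and $\sum a_x\,fx=0$. These vectors form a space of dimension at least $|Y|-m-1$. For $x\in Y$, put $h_Y(x):=\min\{h(x,y):y\in Y\setminus\{x\}\}$.

**Lemma 4** *Every affine dependency $a$ on $Y$ satisfies*
$$\sum_{x\in Y}u_{h_Y(x)}^2a_x^2\leqslant-\sum_{x,y\in Y}D_{xy}a_xa_y.$$

*Proof.* We have $\sum_{x,y}a_xa_y|fx-fy|^2=-2|\sum a_x\,fx|^2=0$. Moreover, $h(x,y)\geqslant j$ holds exactly when $x$ and $y$ lie in different clusters of $\mathcal P_j$. Because of $\sum a_x=0$, the right hand side therefore equals
$$-\sum_{x\neq y}u_{h(x,y)}^2a_xa_y=\sum_j(u_j^2-u_{j-1}^2)\sum_{P\in\mathcal P_j}\Big(\sum_{x\in P\cap Y}a_x\Big)^2.$$
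For $j\leqslant h_Y(x)$, the point $x$ is the only element of $Y$ in its cluster of $\mathcal P_j$. Keeping only these terms gives the claim. □

## 4 The spread of a given tree

Fix $m$. Call step $j$ *large* if $|C_j|\geqslant m+2$. For large $j$, let $J_j$ consist of the $m+1$ latest steps $i$ with $C_i\subseteq C_j$, and put $p(j):=\min J_j$. Note that $j\in J_j$ and $p(j)<j$. For all other steps put $p(j):=0$. For $1\leqslant i\leqslant j$, we then have
$$p(j)\geqslant i\iff C_j\text{ contains at least }m+2\text{ clusters of }\mathcal P_i.\tag{2}$$
So between steps $p(j)$ and $j$, more clusters come together than a simplex in $\mathbb E_m$ has vertices.

Call a set $F$ of large steps *scattered* if the intervals $(p(j),j]$ with $j\in F$ are pairwise disjoint. Let $Z_m(\mathcal T)$ be the number of scattered sets, including the empty one, and let $\nu_m(\mathcal T)$ be their largest size. Subsets of scattered sets are scattered, so $Z_m\geqslant2^{\nu_m}$.

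For $k\geqslant1$, let $z_k(\lambda)$ be the sum of $\lambda^{|F|}$ over all scattered $F\subseteq\{1,\dots,k\}$, and put $z_0(\lambda):=0$. Sorting the sets by their largest element gives
$$z_k(\lambda)=1+\lambda\sum_{j=1}^kz_{p(j)}(\lambda).\tag{3}$$
Thus $Z_m=z_{n-1}(1)$ is computed by a linear recursion. We will also use that
$$z_k(K\lambda)\leqslant z_k(\lambda)^K\qquad\text{for }\lambda>0\text{ and integers }K\geqslant1.\tag{4}$$
Indeed, the left hand side is the sum of $\lambda^{|F|}$ over all scattered sets coloured with $K$ colours, and each colour class is scattered.

**Theorem 5** *For every cluster tree $\mathcal T$ and every $m\geqslant1$,*
$$Z_m(\mathcal T)^{1/((m+1)(m+2))}\leqslant S_m(\mathcal T)\leqslant Z_m(\mathcal T)^4\qquad\text{and}\qquad N_m(\mathcal T)\leqslant8n\sqrt m\,Z_m(\mathcal T)^4.$$

*Proof.* For the lower bound, let $f$ be a cluster representation and $j$ a large step. The set $C_j$ consists of exactly $m+2$ clusters of $\mathcal P_{p(j)}$. Let $Y$ contain one point of each. Then all values of $h$ on $Y$ lie in $J_j$, and there is an affine dependency $a\neq0$ on $Y$.

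The positive entries of $a$ have sum $\frac12\sum|a_x|$, and so do the absolute values of the negative ones. With $D:=\max_{i\in J_j}(u_i^2-\ell_i^2)$, Lemma 4 gives
$$u_{p(j)}^2\sum a_x^2\leqslant\frac D2\Big(\sum|a_x|\Big)^2\leqslant\frac{m+2}2\,D\sum a_x^2.$$
Consequently,
$$u_{p(j)}^2\leqslant\frac{m+2}2\sum_{i\in J_j}(u_i^2-\ell_i^2).$$

A given step $i$ belongs to $J_j$ for at most $m+1$ steps $j$. To see this, note that their clusters $C_j$ all contain $C_i$ and are therefore nested. If $j^*$ is the latest of these steps, they all belong to $J_{j^*}$.

Now sum over the large steps $j\leqslant k$ and use $\sum_{i\leqslant k}(u_i^2-\ell_i^2)\leqslant u_k^2-u_1^2$. With $K:=\binom{m+2}2$, we obtain
$$u_k^2\geqslant u_1^2+\frac1K\sum_{j=1}^ku_{p(j)}^2.$$
By induction and (3), $u_k^2\geqslant u_1^2\,z_k(1/K)$. By (4), the spread is at least $Z_m^{1/(2K)}$.

For the upper bounds, let $0<g\leqslant1$, $b_0:=0$, $b_1:=r_1:=1$, and
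$$r_j:=b_{j-1}+g+2b_{p(j)},\qquad b_j:=r_j+2b_{p(j)}\qquad(j\geqslant2).$$
The $r_j$ increase strictly. Let $Y_j$ consist of the least elements of those clusters of $\mathcal P_{p(j)+1}$ that lie in $C_j$. Then $|Y_j|\leqslant m+1$, and each of these clusters lies in $A_j$ or in $B_j$. If $C_i$ is one of $A_j$ and $B_j$, then $p(i)\leqslant p(j)$, and hence $Y_j\cap C_i\subseteq Y_i$.

We inductively construct maps $f_j:C_j\to\mathbb E_m$ such that, for distinct $x,y\in C_j$ and $i=h(x,y)$,

(a) $|f_jx-f_jy|=r_i$ if $x,y\in Y_j$;

(b) $b_{i-1}+g\leqslant|f_jx-f_jy|\leqslant b_i$.

By Lemma 3 and $|Y_j|\leqslant m+1$, we can define $f_j$ on $Y_j$ so that (a) holds. If $A_j$ is a singleton, it is contained in $Y_j$. Otherwise $A_j=C_i$ for some $i<j$, and $f_i$ and $f_j$ give the same distances on $Y_j\cap A_j\subseteq Y_i$. So they agree on that set after $f_i$ is composed with a suitable isometry of $\mathbb E_m$. Use this composition as $f_j$ on $A_j$, and treat $B_j$ likewise.

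Within $A_j$ and within $B_j$, property (b) is inherited. In particular, every point of $A_j$ is mapped to within $b_{p(j)}$ of a point of $f_j[Y_j\cap A_j]$, and similarly for $B_j$. Thus all distances between $f_j[A_j]$ and $f_j[B_j]$ differ from $r_j$ by at most $2b_{p(j)}$. This is (b) for these pairs.

By (b), $f_{n-1}$ is a cluster representation with $u_1=1$ and all gaps at least $g$. From
$$b_k=1+(k-1)g+4\sum_{j\leqslant k}b_{p(j)}$$
and (3), we get $b_k\leqslant(1+ng)z_k(4)$ by induction. By (4), $u_{n-1}\leqslant(1+ng)Z_m^4$. Let $g\to0$ for the bound on $S_m$, and apply Lemma 1 with $g=1/n$ for the bound on $N_m$. □

A representation in the grid has at least $n-1$ different positive integers as squared distances, so $mN_m^2\geqslant n-1$. Together with Lemma 1 and Theorem 5, this shows that the number $\log_2(N_m+1)$ of bits per coordinate equals $\log_2(nZ_m)$ up to a factor depending only on $m$.

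## 5 Random cluster trees

Joining a uniformly chosen pair of clusters in each step produces the uniform distribution on the cluster trees on $X$. This process is the jump chain of Kingman's coalescent, and the next lemma is a form of his formula for its distribution [Kin82].

**Lemma 6** *Let $i<j$, $s:=j-i$, and $k:=n-j+1$, and condition on $\mathcal P_1,\dots,\mathcal P_i$. List the $k$ clusters of $\mathcal P_j$ in uniformly random order, and let the $t$-th of them contain $a_t$ clusters of $\mathcal P_i$. Then $(a_1,\dots,a_k)$ is uniformly distributed on the $k$-tuples of positive integers with sum $k+s$.*

*Proof.* There are $(k+s)!/\prod a_t!$ ordered partitions of $\mathcal P_i$ with these sizes. Each of them is reached by
$$\frac{s!}{\prod(a_t-1)!}\prod_t\frac{a_t!\,(a_t-1)!}{2^{a_t-1}}=\frac{s!}{2^s}\prod_ta_t!$$
sequences of steps. The product of the two numbers does not depend on the $a_t$. □

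It is convenient to write the tuple as a word of $k$ groups of stars separated by bars, with $a_t-1$ stars in the $t$-th group. This is a uniformly random word of $s$ stars and $k-1$ bars.

**Theorem 7** *For each fixed $m\geqslant1$ there are $c,C>0$ such that a uniformly random cluster tree satisfies*
$$c\,n^{1/(m+1)}\leqslant\nu_m\leqslant\log_2Z_m\leqslant C\,n^{1/(m+1)}$$
*with probability tending to $1$ as $n\to\infty$. In particular, $\ln S_m$ and $\ln N_m$ are $\Theta(n^{1/(m+1)})$ for almost all cluster trees.*

*Proof.* The last statement follows from the first by Theorem 5 and Lemma 1. Put $\theta:=1/(m+1)$.

For the lower bound, let $s:=\lceil n^{m\theta}\rceil$, and choose $\lfloor n/(2s)\rfloor$ disjoint blocks of $s$ consecutive steps among the first $n/2$ steps. Call the block leading from $\mathcal P_i$ to $\mathcal P_{i+s}$ *good* if some cluster of $\mathcal P_{i+s}$ contains at least $m+2$ clusters of $\mathcal P_i$. By (2), a good block contains both $j$ and $p(j)$ for some large $j$. Hence $\nu_m$ is at least the number of good blocks.

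Condition on all steps before a given block. Its word has length $n-i\in[n/2,n]$, and the block is good if the word contains $m+1$ consecutive stars. Choose $\lfloor(n-i)/(m+1)\rfloor$ disjoint segments of length $m+1$, and let $W$ count those consisting of stars only. Each does so with probability at least
$$\Big(\frac{s-m}n\Big)^{m+1}=\frac{1-o(1)}n.$$
Thus $\mu:=\mathbf EW\geqslant1/(3m+3)$ for large $n$. The events for different segments are pairwise negatively correlated, so $\mathbf EW^2\leqslant\mu+\mu^2$. By the Cauchy–Schwarz inequality,
$$\mathbf P(W>0)\geqslant\frac\mu{1+\mu}\geqslant\frac1{3m+4}.$$
The number of good blocks therefore dominates a binomial variable with $(\frac12-o(1))n^\theta$ trials and success probability $1/(3m+4)$. This proves the lower bound.

For the upper bound, Markov's inequality shows that it suffices to prove $\mathbf EZ_m\leqslant\exp(\gamma n^\theta)$ for some $\gamma=\gamma(m)$. Let $2\leqslant j\leqslant n-1$ and $k:=n-j+1$. Given $\mathcal P_1,\dots,\mathcal P_j$, the cluster $C_j$ is distributed like the union of the first two clusters in the list of Lemma 6. By (2), the event $p(j)\geqslant j-s$ corresponds to $a_1+a_2\geqslant m+2$. This requires at least $m$ stars among the first $m+1$ letters. Hence
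$$\mathbf P\big(p(j)\geqslant j-s\big)\leqslant(m+1)(s/k)^m\qquad(1\leqslant s<j).\tag{5}$$

For $1\leqslant i<j$, the event $p(j)=i$ says that $C_j$ consists of exactly $m+1$ clusters of $\mathcal P_{i+1}$, one of which is $C_i$. By symmetry, this event is independent of $\mathcal P_1,\dots,\mathcal P_{i+1}$, and these partitions determine $z_i(1)$. By (3), the expectations $\zeta_j:=\mathbf Ez_j(1)$ therefore satisfy
$$\zeta_1=1,\qquad\zeta_j=\zeta_{j-1}+\sum_{i=1}^{j-1}\mathbf P\big(p(j)=i\big)\,\zeta_i.$$

Put $\varphi(j):=\gamma\big(n^\theta-(n-j+1)^\theta\big)$, where $\gamma\geqslant2(m+1)^2$ is chosen below. We show $\zeta_j\leqslant e^{\varphi(j)}$ by induction, the case $j=1$ being clear. Let $V:=\varphi(j)-\varphi(p(j))$ if $j$ is large, and $V:=\infty$ otherwise. The induction hypothesis gives
$$\zeta_je^{-\varphi(j)}\leqslant e^{\varphi(j-1)-\varphi(j)}+\mathbf Ee^{-V}.\tag{6}$$
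Since $\varphi(j)-\varphi(j-1)\geqslant\gamma\theta(k+1)^{-m\theta}\geqslant k^{-m\theta}$, the first summand is at most $1-\frac12k^{-m\theta}$.

For the second, let $t\geqslant0$ and $x:=t/(\gamma k^\theta)$. If $V\leqslant t$, then $j$ is large and
$$\frac{j-p(j)}k\leqslant(1+x)^{m+1}-1\leqslant(m+1)\,x\,e^{mx}.$$
Using (5) and $m^2x\leqslant t/2$, we get
$$\mathbf P(V\leqslant t)\leqslant(m+1)^{m+1}\gamma^{-m}k^{-m\theta}\,t^me^{t/2}.$$
Therefore
$$\mathbf Ee^{-V}=\int_0^\infty\mathbf P(V\leqslant t)\,e^{-t}\,dt\leqslant(2m+2)^{m+1}m!\,\gamma^{-m}k^{-m\theta}.$$
This is at most $\frac12k^{-m\theta}$ if $\gamma$ is large enough in terms of $m$. Then the right hand side of (6) is at most $1$, which completes the induction. □

## 6 The Manhattan plane

The experiments in [Hei02] found more distance orders on five points in the Manhattan plane $\mathbb M_2$ than in $\mathbb E_2$. For typical cluster trees, an advantage of $\mathbb M_2$ can be proved: it has the same exponent as Euclidean 3-space. Let $S_{\mathbb M}(\mathcal T)$ be the infimum of the spreads of the cluster representations in $\mathbb M_2$.

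**Proposition 8** *Every cluster tree satisfies $2^{\nu_3/2}\leqslant S_{\mathbb M}\leqslant2(16n)^{\nu_3}$. Hence there are $c,C>0$ such that almost all cluster trees satisfy*
$$c\,n^{1/4}\leqslant\ln S_{\mathbb M}\leqslant C\,n^{1/4}\ln n.$$

*Proof.* We work in the plane with the maximum norm, which is isometric to $\mathbb M_2$. The notation of Section 4 is used with $m=3$.

Five points of diameter at most $u$ lie in an axis-parallel square of side $u$. Two of them lie in the same quarter of it and thus have distance at most $u/2$. Hence $u_j\geqslant2\ell_{p(j)}$ for every large $j$. If $j_1<j_2<\dots$ is a scattered set, then $p(j_{t+2})\geqslant j_{t+1}>j_t$, so $\ell_{p(j_{t+2})}>u_{j_t}$. Using every second element gives the lower bound.

For the upper bound, note that every ultrametric space with at most four points embeds isometrically. It is a subspace of one of
$$\{(0,0),(0,a),(c,0),(c,b)\}\quad\text{and}\quad\{(0,0),(0,a),(b,0),(c,c)\},\qquad0<a\leqslant b\leqslant c.$$

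Divide the steps greedily into consecutive blocks $0,1,\dots,q$. A block is extended as long as no cluster contains five of the clusters present at its start. If successive blocks start with steps $i$ and $j$, then $p(j)\geqslant i$ by (2). So the first steps of the blocks $1,\dots,q$ form a scattered set, and $q\leqslant\nu_3$.

Put $R:=16n$, and $r_j:=R^t(1+j/n)$ for $j$ in block $t$. A cluster present at the end of block $t$ consists of at most four clusters present at its start. Choose one point from each of these, and translate their representations so that the chosen points have the distances $r_{h(x,y)}$.

Inductively, the old clusters have diameter at most $2R^{t-1}$. The distances belonging to a step $j$ of the block therefore differ from $r_j$ by at most $4R^{t-1}=R^t/(4n)$. So they are correctly ordered and lie in $[R^t,2R^t]$. This continues the induction and gives a spread of at most $2R^q$.

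The last claim follows from Theorem 7. □

## 7 High dimensions, and lower bounds for the worst case

The exponents in Theorem 5 drift apart as $m$ grows. For the worst tree, this loss can be avoided by using many affine dependencies at once. The argument is a weighted, triangular variant of the familiar trace method for bounding the rank of a perturbed identity matrix (cf. [Alo09, BL05]).

**Theorem 9** *For the comb $\mathcal T$ on $n$ points and all integers $k>m\geqslant1$,*
$$S_m(\mathcal T)\geqslant\Big(1+\frac{k-m}{2\sqrt k}\Big)^{\lfloor(n-2)/k\rfloor}.$$

*Proof.* Let $f$ be a cluster representation in $\mathbb E_m$, let $1\leqslant i\leqslant n-1-k$, and put $Y:=\{i,\dots,i+k\}$. Then $h_Y(x)\geqslant x$ for $x\in Y$. Define a symmetric matrix on $Y$ by
$$M_{xy}:=-\frac{D_{xy}}{u_xu_y}.$$
Substituting $w_x=u_xa_x$ in Lemma 4 shows that $w^{\mathsf T}Mw\geqslant|w|^2$ on some subspace of dimension $k-m$. If $\Pi$ is the orthogonal projection onto this subspace, then $\operatorname{tr}(\Pi M)\geqslant k-m$.

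Let $e_x$ denote the standard basis vectors, and put $v_y:=\sum_{x<y}M_{xy}e_x$. Then
$$M=\sum_{y=i+1}^{i+k}\big(e_yv_y^{\mathsf T}+v_ye_y^{\mathsf T}\big).$$
As $v_y\perp e_y$, the $y$-th summand has the eigenvalues $|v_y|$ and $-|v_y|$, and all its other eigenvalues are zero. So its product with $\Pi$ has trace at most $|v_y|$.

The vector $v_y$ has at most $k$ non-zero entries. Since $h(x,y)=y$ for $x<y$ and $\ell_y>u_{y-1}$, each entry has absolute value at most
$$\frac{u_y^2-u_{y-1}^2}{u_iu_y}\leqslant\frac{2(u_y-u_{y-1})}{u_i}.$$
Summing over $y$ gives
$$k-m\leqslant\sum_y|v_y|\leqslant2\sqrt k\,\Big(\frac{u_{i+k}}{u_i}-1\Big).$$
Multiply the resulting bounds on $u_{i+k}/u_i$ for $i=1,\,k+1,\,2k+1,\dots$. □

So slightly more than $m$ steps already force the picture to grow by a factor of nearly $\sqrt m$. Conversely, about this much growth per $m$ steps is enough for every tree. Put
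$$\varepsilon:=2\sqrt{\ln(3m)/m}\qquad\text{and}\qquad\Lambda(s):=2+48\,\varepsilon s,$$
so that $\Lambda(m)\leqslant98\sqrt{m\ln(3m)}$.

**Theorem 10** *Let $n-1=qm+s$ with integers $q\geqslant1$ and $1\leqslant s\leqslant m$. Then*
$$S_m(n)\leqslant\tfrac32\,\Lambda(m)^{q-1}\Lambda(s)\qquad\text{and}\qquad N_m(n)\leqslant36\,m^{3/2}\Lambda(m)^{q-1}\Lambda(s).$$

*Proof.* Divide the steps of the given tree into consecutive blocks $0,\dots,q$ of sizes $s_0=\dots=s_{q-1}=m$ and $s_q=s$. Put $\rho_0:=1$, $\rho_t:=\Lambda(s_t)\rho_{t-1}$, and
$$r_{tm+i}^2:=\rho_t^2\,(1+i/s_t)\qquad(1\leqslant i\leqslant s_t).$$
These numbers increase strictly. Take $\Phi$ from Lemma 3, and let $\Phi_tx\in\mathbb E_m$ consist of the coordinates of $\Phi x$ in block $t$, padded with zeros if necessary.

By Lemma 3(ii), $|\Phi_tx|\leqslant\rho_t$. By Lemma 3(i), $\Phi_t$ is constant on each cluster of $\mathcal P_{tm+1}$ and vanishes on those not involved in block $t$. Hence it takes at most $2m$ non-zero values.

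We successively choose orthogonal $m\times m$ matrices $Q_0,\dots,Q_q$ with
$$|\langle Q_t\Phi_tx,\,Q_{t-1}\Phi_{t-1}y\rangle|\leqslant\varepsilon\rho_t\rho_{t-1}\qquad\text{for all }x,y\in X\text{ and }t\geqslant1.\tag{7}$$
To see that this is possible, recall that the inner product of a fixed and a uniformly random unit vector in $\mathbb E_m$ exceeds $\varepsilon$ in absolute value with probability at most $2e^{-m\varepsilon^2/2}$ [Bal97, Lemma 2.2]. Here this bound is $2/(9m^2)$. There are at most $4m^2$ pairs of vectors to consider, so a uniformly random $Q_t$ satisfies (7) with positive probability.

Now put $f:=\sum_tQ_t\Phi_t$. Suppose that $h(x,y)=tm+i$ lies in block $t$, and write $\Delta_\tau:=Q_\tau(\Phi_\tau x-\Phi_\tau y)$. Then $|\Delta_\tau|\leqslant2\rho_\tau$ for all $\tau$, $\Delta_\tau=0$ for $\tau>t$, and $\sum_\tau|\Delta_\tau|^2=r_{tm+i}^2$.

It remains to bound the mixed terms. By (7),
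$$2|\langle\Delta_\tau,\Delta_{\tau-1}\rangle|\leqslant8\varepsilon\rho_\tau\rho_{\tau-1}.$$
For $\tau\geqslant2$ we have $\rho_{\tau-1}/\rho_{\tau-2}=\Lambda(m)\geqslant16/\varepsilon$. As the $\rho_\sigma$ at least double from block to block,
$$2\sum_{\sigma\leqslant\tau-2}|\langle\Delta_\tau,\Delta_\sigma\rangle|\leqslant16\rho_\tau\rho_{\tau-2}\leqslant\varepsilon\rho_\tau\rho_{\tau-1}.$$
Altogether,
$$\big|\,|fx-fy|^2-r_{tm+i}^2\big|\leqslant9\varepsilon\sum_{\tau=1}^t\rho_\tau\rho_{\tau-1}\leqslant\frac{12\,\varepsilon\rho_t^2}{\Lambda(s_t)}\leqslant\frac{\rho_t^2}{4s_t}.$$

Thus the distances belonging to block $t$ lie in $[\rho_t,\frac32\rho_t]$. Within the block, the squared distances belonging to successive steps are correctly ordered and at least $\rho_t^2/(2s_t)$ apart. Since also $\rho_{t+1}\geqslant2\rho_t$, the map $f$ is a cluster representation with $u_1\geqslant1$, $u_{n-1}\leqslant\frac32\rho_q$, and $\ell_j-u_{j-1}\geqslant1/(6m)$ for all $j$. Lemma 1 gives the bound on $N_m$. □

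**Corollary 11** (i) *Uniformly for $m\geqslant3$ and $n\geqslant m+2$, both $\ln S_m(n)$ and $\ln N_m(n)$ are*
$$\frac n{2m}\big(\ln m+O(\ln\ln m)\big)+O(\ln m).$$

(ii) *If $n\to\infty$ and $n/m$ tends to a real number $\alpha>1$ that is not an integer, then $S_m(n)=n^{\lfloor\alpha\rfloor/2+o(1)}$.*

(iii) *For $S_m(n)$ to stay bounded as $n\to\infty$, it is necessary that $m\geqslant n-O(\sqrt n)$ and sufficient that $m\geqslant n-\sqrt{n/\ln n}$.*

*Proof.* For (i) and (ii), apply Theorem 9 with $k:=m+\lceil m/\ln m\rceil$. The base of the power is then at least $\sqrt m/(3\ln m)$, and $m/k=1-O(1/\ln m)$. Lemma 1 transfers this lower bound to $N_m$. The upper bounds follow from Theorem 10, where $q=\lfloor(n-2)/m\rfloor$. In (ii), both $q$ and $\lfloor(n-2)/k\rfloor$ are eventually equal to $\lfloor\alpha\rfloor$.

For the necessity in (iii), take $k:=n-2$ in Theorem 9. For the sufficiency, use Theorem 10 with $q=1$ if $m\leqslant n-2$. If $m\geqslant n-1$, no step is large, and $S_m(n)=1$ by Theorem 5. □

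In particular, when $m$ and $n/m$ are large, a point of the worst-case grid takes $(\frac12+o(1))\,n\log_2m$ bits in total. On the line it takes only $n-1$.

By Theorem 7, the comb is far from typical among cluster trees. The situation changes if, as in [Hei02], one draws the *order among the distances* uniformly at random. Its *single linkage tree* is obtained by running through the pairs in increasing order and joining the clusters of the two points whenever they differ.

**Corollary 12** *There are absolute constants $c,C>0$ such that, with probability tending to $1$, the single linkage tree $\mathcal T$ of a uniformly random order satisfies*
$$c\,\frac{n\ln(2m)}m\leqslant\ln S_m(\mathcal T)\leqslant C\,\frac{n\ln(2m)}m\qquad\text{for all }m\leqslant n/100.$$

*Proof.* The upper bound follows from Theorem 10. For the lower bound, generate the order by independent uniform weights in $[0,1]$, and let $G$ be the graph of the pairs of weight at most $2/n$. With probability tending to $1$, $G$ has a component $H$ with at least $n/2$ vertices and has at least $n/8$ isolated vertices [ER60]. Condition on such a graph $G$.

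The nearest neighbour of an isolated vertex is uniformly distributed among the other vertices, so it lies in $H$ with probability at least $\frac12$. For two isolated vertices, these events become independent if the pair joining them is ignored. Ignoring it changes each event with probability at most $1/(n-1)$, so their covariance is $O(1/n)$. By Chebyshev's inequality, with probability tending to $1$, at least $n/20$ isolated vertices have their nearest neighbour in $H$.

Each of these vertices remains a singleton until it is joined to the cluster containing $H$. So every cluster representation of $\mathcal T$ restricts to one of a comb on at least $n/20$ points. Now apply Theorem 9 with $k:=2m$. □

For uniformly random cluster trees, Theorem 7 leaves the leading constant open. Its proof suggests that the logarithm of the spread is a sum of many nearly independent contributions, which leads to the following conjecture.

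**Conjecture 13** *For fixed $m$ and a uniformly random cluster tree $\mathcal T$, the quotient $\ln S_m(\mathcal T)/n^{1/(m+1)}$ converges in probability to a constant.*
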